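# The Local Cost of Debiasing: Unconditional Time–Space and Gradient Lower Bounds for Sparse Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse regression can be fitted in a few passes over the data. Debiasing the fit, for confidence intervals or for one-round distributed averaging, is much more expensive with the standard algorithms. We prove, without any complexity hypothesis, that this gap is unavoidable in two models of a weak local machine.

Consider $s$-sparse Gaussian linear regression with $n$ local observations, $p\ge n$ covariates and an unknown well-conditioned covariance. Suppose that a local estimator attains the centralized coordinatewise rate when averaged over $m\ge\log^6p$ machines, or gives root-$n$ intervals for all coefficients (the case $m=1$), where $\log^{60}p\le s^2m\le n$. We show that any algorithm computing it with $T$ random-access reads, $S$ bits of workspace and write-once output has $TS=\widetilde\Omega(s^2mp^2)$. For polylogarithmic $s$ and $m$, and $n$ and $S$ above polylogarithmic thresholds, the optimal number of reads is $\widetilde\Theta(np+p^2/S)$, while estimation needs only $\widetilde O(np)$. With unlimited workspace, $p\ge n^2$ and $s^2m\log^6p\le n$, we show that $\widetilde\Theta(s^2m)$ products with the design matrix or its transpose are necessary and sufficient, while estimation needs only $O(\log n)$.

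## 1 Introduction

When a sample is spread over many machines, an estimator must be economical both in what the machines send and in what they compute. One-round averaging is attractive on the first count, since each machine sends a single vector. However, averaging does not reduce bias. In high dimensions each machine has to remove the bias of its own regularized fit, and this step dominates the local computation.

We study this cost in the linear model. Each of $m$ machines holds an independent copy of
$$y=X\theta+\epsilon,\qquad X\in\mathbb R^{n\times p},\quad \epsilon\sim\mathcal N(0,I_n), \tag{1.1}$$
where the rows of $X$ are independent $\mathcal N(0,\Sigma)$ vectors, independent of $\epsilon$. The matrix $\Sigma$ is unknown and $\theta$ has at most $s$ nonzero entries. The debiased Lasso corrects a sparse pilot $\widehat\theta$ to
$$\widetilde\theta_j=\widehat\theta_j+\omega_j^{\mathrm T}X^{\mathrm T}(y-X\widehat\theta)/n,\qquad j=1,\dots,p, \tag{1.2}$$
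where the vectors $\omega_j$ approximately invert the sample covariance. Up to logarithms, the average of these estimators attains the centralized rate when $s^2m\lesssim n$.

Bao and Xiong (2021) argued that the $O(np^2+p^3)$ cost of (1.2) is too high for weak local machines, and set the goal of $O(np)$ local computation. Their CASE and Pen-CASE estimators use only local gradient steps, but require $p<n$. For $p\ge n$, the regime for which debiasing was invented, this leaves two questions.

1. Is the quadratic cost in $p$ a defect of the construction (1.2), or must a weak machine pay it for every estimator with the same guarantee?
2. How many gradient evaluations does it take to remove the bias?

### 1.1 Related Work

Debiasing is due to Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). Lee et al. (2017) and Battey et al. (2018) applied it to one-round estimation. Wang et al. (2017) and Jordan et al. (2019) avoid local debiasing by using further communication. Banerjee et al. (2025) give the correction in closed form when the covariates are uncorrelated, and Chen et al. (2026) obtain nearly linear time $\ell_\infty$ recovery for random sensing matrices.

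Cai and Guo (2017) determined the statistical limits of inference when $\Sigma$ is unknown. We borrow from that literature the idea of correlating a covariate weakly with a hidden random set of others. Xie and Huang (2026) study computational barriers for testing linear functionals. Our bounds apply where the problem is solvable in polynomial time, and concern the degree of the polynomial.

Memory lower bounds in statistics, such as those of Steinhardt and Duchi (2015) and Dagan and Shamir (2018), treat observations that arrive in a stream. A local machine owns its data and can revisit any entry at any time. The classical method for that setting cuts the computation into stages (Borodin and Cook, 1982). It has been applied to discrete and algebraic problems with exact answers (Beame, 1991; Abrahamson, 1991; Dinur, 2020). We use the same decomposition, but here the outputs are noisy and need only satisfy a statistical guarantee.

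Matrix–vector query lower bounds for PCA and least squares were proved by Simchowitz et al. (2018) and Braverman et al. (2020). We use the truncated likelihood idea of the former. We know of no earlier unconditional superlinear lower bound for debiasing.

### 1.2 Our Contributions

The lower bounds below assume $\log^{60}p\le s^2m\le n\le p$. They apply to every estimator with one of the two guarantees of Section 2.

1. Every random-access algorithm with write-once output satisfies $TS=\widetilde\Omega(s^2mp^2)$. At the edge $s^2m\approx n$ of the range of the debiased Lasso, this is $\widetilde\Omega(np^2)$. For polylogarithmic $s$ and $m$ we determine the optimal number of reads up to logarithms, once $n$ and $S$ exceed polylogarithmic thresholds.
2. For $p\ge n^2$, gradient-type algorithms need $\widetilde\Omega(s^2m)$ matrix–vector products, however much memory they have. An algorithm attains this bound whenever $s^2m\log^6p\le n$.

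### Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|v\|_0$ for the number of nonzero entries, and $e_j$ for the standard basis. The variable $W$ is standard normal. The letters $c,C$ denote positive constants that may change from line to line and depend at most on the constant $C_0$ below. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\log p$. All results hold for sufficiently large $p$.

## 2 Debiased Local Estimators

Let $\mathcal P(s)$ be the set of models (1.1) with
$$\|\theta\|_0\le s,\qquad \|\theta\|\le1,\qquad \tfrac14I\preceq\Sigma\preceq4I.$$
We define debiasing by what it achieves. Fix a constant $C_0$. A local estimator $\widetilde\theta$, possibly randomized, is *debiased* if one of the following holds for every $j$ and every model in $\mathcal P(s)$.

**(I) Inference.** $\mathbb P(|\widetilde\theta_j-\theta_j|\le C_0/\sqrt n)\ge0.9$. In this case we put $m=1$.

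**(A) Averaging.** $m\ge\log^6p$, and the average $\bar\theta$ of $m$ independent copies satisfies $\mathbb E(\bar\theta_j-\theta_j)^2\le C_0\log p/(mn)$.

**Example 2.1** (Confidence intervals). *Suppose each coefficient has a 95% interval whose length is at most $2C_0/\sqrt n$ with probability $0.95$. The midpoints satisfy (I). Simultaneous coverage is not required.*

**Example 2.2** (CASE). *In the linear model, the CASE estimator of Bao and Xiong (2021) averages local least squares fits. If $n\ge2p+2$, these are unbiased with coordinate variances $O(1/n)$, so (A) holds. Gradient descent approximates them at a geometric rate. Theorem 4.3 shows that nothing comparable is possible when $p\ge n^2$.*

## 3 Algorithmic Framework

In both of the following models, the machine has free access to $y$ and to an unlimited random string.

**Machines with bounded workspace.** An *$(S,T)$-machine* runs for $T$ steps and has at most $2^S$ states at each step, with a fixed initial state. At each step it selects one entry of $X$ according to its state and sees the exact value. It then moves to a new state and may emit pairs $(j,\widetilde\theta_j)$. Each index is emitted exactly once, in any order, and emitted values cannot be read back. The rules are arbitrary measurable functions and may depend on the step. Any random-access program with running time $T$ and $S$ bits of workspace that transmits its estimate coordinate by coordinate is such a machine.

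**Gradient machines.** A *$Q$-product machine* accesses $X$ through $Q$ adaptively chosen exact products $Xv$ or $X^{\mathrm T}w$. Its memory and other computation are unlimited. For any loss of the linear predictor, a full or mini-batch gradient costs two products.

Our upper bounds implement the following scheme, with $\mu=(s\sqrt m\log p)^{-1}$. Appendix E gives the details for each model.

> **Algorithm 1: Local debiasing**
>
> 1. Compute an $O(s)$-sparse pilot $\widehat\theta$ by iterative soft thresholding.
> 2. Choose a block $(X_2,y_2)$ of $n_2\ge n/2$ rows and put $\widehat\Sigma_2=X_2^{\mathrm T}X_2/n_2$. From $X$ alone, find vectors $\omega_j$ with
> $$\|\widehat\Sigma_2\omega_j-e_j\|_\infty\le C\mu,\qquad \omega_j^{\mathrm T}\widehat\Sigma_2\omega_j\le C. \tag{3.1}$$
> 3. Emit $\widetilde\theta_j=\widehat\theta_j+\omega_j^{\mathrm T}X_2^{\mathrm T}(y_2-X_2\widehat\theta)/n_2$, clipped to $[-2,2]$.

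## 4 Theoretical Results

We use the following conditions. The powers of the logarithms have not been optimized.

(**C**1) $s\ge2$ and $\log^{60}p\le s^2m\le n\le p$.

(**C**2) $s^2m\log^6p\le n\le p$.

As a baseline, we record the standard fact that estimation is cheap.

**Proposition 4.1.** *Under* (**C**2), *there is an $O(s)$-sparse estimator with $\|\widehat\theta-\theta\|\le C\sqrt{s\log p/n}$ with probability $1-O(p^{-4})$, uniformly over $\mathcal P(s)$. It can be computed with $O(\log n)$ products, or with $O(snp\log n)$ reads and $O(s\log p)$ bits.*

### 4.1 Machines with Bounded Workspace

**Theorem 4.1.** *Under* (**C**1), *let an $(S,T)$-machine with $S\ge\log p$ satisfy (I) or (A). Then*
$$T\ \ge\ \frac{s^2m\,p^2}{S\log^{112}p}\qquad\text{and}\qquad T\ \ge\ \frac{c\,np}{\log^2p}.$$

When $s^2m=n/\log^{O(1)}p$, the first bound is $TS=\widetilde\Omega(np^2)$. Thus a machine with polylogarithmic workspace must pay the full $np^2$, up to logarithms, and local time $\widetilde O(np)$ requires $\widetilde\Omega(p)$ bits.

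The proof uses a design in which many covariates each have about $s^2m$ hidden, weakly correlated partners. Any debiased estimate of such a coefficient must depend on the combined score of its partners. A stage of about $s^2mp/\log^Cp$ reads finds only a small fraction of those partners. Each stage can therefore emit only $\widetilde O(S)$ useful coordinates, by drawing on what it remembers.

**Theorem 4.2.** *Under* (**C**2), *put $H=s^2m\log^2p$ and let $S\ge CH^3$. Algorithm 1 can be run on an $(S,T)$-machine with*
$$T\le CH^7\Big(np+\frac{p^2}{S}\Big),$$
*using at most $CH^7p^2$ arithmetic operations. For a sufficiently large absolute $C_0$, it satisfies the inequality in (I), and $\mathbb E\|\bar\theta-\theta\|_\infty^2\le C_0\log p/(mn)$.*

**Corollary 4.1.** *Assume* (**C**1), (**C**2), *$s^2m\le\log^{O(1)}p$ and $S\ge CH^3$, and let $C_0$ be sufficiently large. The smallest number of reads with which (I), or (A), can be achieved is*
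$$\widetilde\Theta\big(np+p^2/S\big).$$

In this regime, with polylogarithmic workspace, estimation takes time $\widetilde O(np)$ and debiasing takes time $\widetilde\Theta(p^2)$.

### 4.2 Gradient Machines

For $S\ge p$, Theorem 4.1 charges no more than the cost of reading the data. The next theorem has no memory restriction.

**Theorem 4.3.**

1. *Under* (**C**1) *and $p\ge n^2$, every $Q$-product machine satisfying (I) or (A) has $Q\ge s^2m/\log^{28}p$.*
2. *Under* (**C**2), *Algorithm 1 can be run with $O(s^2m\log^5p)$ products, with the statistical guarantees of Theorem 4.2.*

Thus the number of gradient evaluations on *each* machine grows linearly with the number of machines to be averaged. At $s^2m\approx n$ it is $\widetilde\Omega(n)$, nearly enough to extract the entire design row by row.

These results have three limitations. They concern local outputs that are averaged or used for inference, so they do not cover protocols in which the master performs the correction. They give no superlinear bound for a machine with both random access and unlimited memory. Finally, Theorems 4.1 and 4.2 differ by a polynomial in $s^2m\log p$.

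## Appendix

### A The Hard Design

Appendices A–D assume (**C**1). Put
$$\ell=\log^3p,\quad d=\lfloor s^2m/\ell^2\rfloor,\quad q=\lfloor p/\ell^3\rfloor,\quad p'=p-q,\quad \pi=d/p'.$$
Then $\ell^{17}\le d\le n/\ell^2$, $d\ge s\ell$ and $s\le\sqrt p$. Call the first $q$ covariates *centers* and the other $p'$ *leaves*.

Let $A\in\mathbb R^{q\times p'}$ have independent entries, equal to $\pm1$ with probability $\pi/2$ each and to $0$ otherwise. Put $B=A/\sqrt d$ and $b_j=B^{\mathrm T}e_j$. For a set $J$ of centers, let $\deg_J(k)=\sum_{j\in J}|A_{jk}|$ and $N(J)=\{k:\deg_J(k)>0\}$.

Independently, let $\Xi=[\xi_1,\dots,\xi_q]\in\mathbb R^{n\times q}$, $G\in\mathbb R^{n\times p'}$ and $y\in\mathbb R^n$ have independent standard normal entries. Set
$$X=[\Xi,\ Z],\qquad Z=\Xi B+G.$$
Given $B$, this is model (1.1) with
$$\theta=0,\qquad \Sigma=\begin{pmatrix}I&B\\B^{\mathrm T}&I+B^{\mathrm T}B\end{pmatrix}.$$
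Finally, define
$$u=y/\|y\|,\qquad \gamma=G^{\mathrm T}u,\qquad R=B\gamma.$$

**Lemma A.1.** *With probability $1-O(p^{-2})$ the following hold.*

(a) $\|BB^{\mathrm T}-I\|\le C/\ell$.

(b) $|(B^{\mathrm T}B)_{kk'}|\le C/s$ *for all $k\ne k'$.*

(c) $\sum_k\deg_J(k)^2\le8d|J|(1+\pi|J|)$ *for all $J$.*

(d) *For every $K\ge1$ and $v\in\{0,\pm1\}^q$ with $\|v\|_0=K$, at most $K/\ell^3$ leaves satisfy $|(A^{\mathrm T}v)_k|>\ell^5\sqrt{1+\pi K}$. We call these leaves crowded for $v$.*

(e) $\|u\|_\infty^2\le\ell/n$, $\ \max_{i,j}\Xi_{ij}^2\le\ell$, $\ \max_j\|\xi_j\|^2\le2n$ *and* $\|\Xi\|^2\le C(n+q)$.

*Proof.* We use the matrix Bernstein inequality (Tropp, 2012) in the following form. Take independent positive semidefinite $q\times q$ matrices of norm at most $\rho\le1/\log p$ whose sum has mean $\preceq I$. With probability $1-p^{-2}$, the sum is within $C\sqrt{\rho\log p}$ of its mean.

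By Chernoff's bound, every column of $A$ has at most $4d/\ell^3$ nonzero entries, with probability $1-p^{-\omega(1)}$. Apply the inequality to the outer products of the columns of $B$, each set to zero if it violates this bound. Here $\rho=4/\ell^3$, and truncation changes the mean $I$ by $p^{-\omega(1)}$. This proves (a).

The same argument shows that the matrix with entries $(|A_{jk}|-\pi)/\sqrt d$ has norm at most $2$. Hence $\|\deg_J\|\le2\sqrt{d|J|}+\pi|J|\sqrt{p'}$, which gives (c).

For (b), the scalar Bernstein inequality gives
$$|(B^{\mathrm T}B)_{kk'}|\le C(\pi\sqrt{q\log p}+\log p)/d\le C(p^{-1/2}+\ell/d)\le C/s.$$

For (d), fix $v$. Leaves are crowded independently, each with probability at most $2e^{-\ell^5/3}$ by Bernstein's inequality. More than $K/\ell^3$ are crowded with probability at most $(2pe^{-\ell^5/3})^{K/\ell^3}\le e^{-K\ell^2/4}$. Sum this over the at most $(2p)^K$ vectors $v$ and over $K$.

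Part (e) consists of standard Gaussian bounds. ∎

Call $B$ *regular* if (a)–(d) hold. By the singular value decomposition of $B$, the matrix $\Sigma$ is then orthogonally equivalent to a direct sum of an identity and $2\times2$ blocks with determinant $1$ and trace at most $17/4$. Its spectrum therefore lies in $[1/4,4]$.

Given a measurable $f:\mathbb R\to[-1,1]$ and a $1$-Lipschitz $\chi$ with $\mathbb E\chi(W)=0$, put $F_j=f(\widetilde\theta_j)$ and define the *advantage*
$$\mathrm{Adv}=\frac1q\sum_{j=1}^q\mathbb E[F_j\chi(R_j)].$$
Since $|\chi(x)|\le1+|x|$, an event of probability $\beta$ contributes at most $C\sqrt\beta$ to each expectation.

### B Debiasing Forces a Large Advantage

**Lemma B.1.** *If $\widetilde\theta$ satisfies (I) or (A), then $\mathrm{Adv}\ge c/\log^2p$ for some such $f$ and $\chi$.*

*Proof.* It suffices to prove the bound for each center $j$, conditionally on any regular $B$. Write $\mathbb E_0$ for this conditional expectation.

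*Step 1: a mixture of sparse alternatives.* By (a), $j$ has between $d/2$ and $2d$ neighbors. Split them into $s-1$ nonempty groups of size at most $Cd/s$. From each group $\mathcal I$ choose a leaf $k_{\mathcal I}$ uniformly and independently. Define vectors in $\mathbb R^p$ by
$$a=-e_j+\sum_{\mathcal I}|\mathcal I|\,B_{jk_{\mathcal I}}\,e_{k_{\mathcal I}},\qquad v=\mathbb E a=(-e_j,\ b_j).$$
Then $\|a\|_0\le s$ and $\|a\|^2\le Cd/s$. The leaf part of $a$ has sup norm at most $C\sqrt d/s$ and $\ell_1$ norm at most $2\sqrt d$. By (b), both $w=\Sigma a$ and $w=\Sigma v$ satisfy
$$\max_{\text{leaves }k}|w_k|\le C\sqrt d/s,\qquad \|w\|^2\le Cd/s.$$

Put $\zeta=d/s^2$. For any fixed $w$ with these properties, $(a-v)^{\mathrm T}w$ is a sum of independent centered terms. Each is bounded by $C\zeta$, and their total variance is at most $C\|w\|^2/s\le C\zeta$. So if $|t|^2\zeta\le c_0$, for a small absolute $c_0$, then
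$$\mathbb E\exp\{|t|^2(a-v)^{\mathrm T}w\}\le\exp(C|t|^4\zeta).$$
Let $a'$ be an independent copy of $a$. Applying this bound first with $w=\Sigma a'$ and then with $w=\Sigma v$ gives
$$\mathbb E\exp(|t|^2a^{\mathrm T}\Sigma a')\le\exp(|t|^2v^{\mathrm T}\Sigma v+C|t|^4\zeta). \tag{B.1}$$

For complex $t$, define
$$\Lambda_t(a)=\exp\Big(\frac{t\,a^{\mathrm T}X^{\mathrm T}y}{\sqrt n}-\frac{t^2\|Xa\|^2}{2n}\Big),\qquad \bar\Lambda_t=\mathbb E_a\Lambda_t(a).$$
For real $t$ with $t^2\zeta\le c_0$, the model with $\theta=ta/\sqrt n$ lies in $\mathcal P(s)$ and has $\theta_j=-t/\sqrt n$. Its likelihood ratio against $\theta=0$ is $\Lambda_t(a)$.

Integrating over $y$ gives $\mathbb E_0|\bar\Lambda_t|^2=\mathbb E\exp(|t|^2\langle Xa,Xa'\rangle/n)$. For centered jointly normal $\alpha,\alpha'$ with standard deviations $\sigma,\sigma'$, and $0\le\lambda\sigma\sigma'\le1/4$, we have
$$\mathbb Ee^{\lambda\alpha\alpha'}\le\exp(\lambda\mathbb E\alpha\alpha'+C\lambda^2\sigma^2\sigma'^2).$$
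Apply this to each row with $\lambda=|t|^2/n$ and $\sigma^2,\sigma'^2\le Cd/s$. Since $d\le n$, (B.1) yields
$$\mathbb E_0|\bar\Lambda_t|^2\le\exp(|t|^2v^{\mathrm T}\Sigma v+C|t|^4\zeta)\qquad\text{if }|t|^2\zeta\le c_0. \tag{B.2}$$

Also, $Xv=Gb_j+\Xi(BB^{\mathrm T}-I)e_j$. By (a),
$$v^{\mathrm T}\Sigma v=1+O(1/\ell),\qquad \mathbb E_0\big(v^{\mathrm T}X^{\mathrm T}y/\sqrt n-R_j\big)^2\le C/\ell^2. \tag{B.3}$$

*Step 2: guarantee (I).* Here $\zeta\le\ell^{-2}$. Take $t=3C_0$ and $F_j=\mathbf 1\{|\widetilde\theta_j|>C_0/\sqrt n\}$. By (I),
$$\mathbb E_0F_j\le0.1,\qquad \mathbb E_0[F_j\bar\Lambda_t]\ge0.9.$$
Jensen's inequality gives $\mathbb E_0[\bar\Lambda_t\Lambda_t(v)]\ge\mathbb E_0\Lambda_t(v)^2\ge\exp(t^2v^{\mathrm T}\Sigma v)$. With (B.2), this shows $\mathbb E_0(\bar\Lambda_t-\Lambda_t(v))^2=o(1)$. By (B.3), $\log\Lambda_t(v)=tR_j-t^2/2+o_{\mathbb P}(1)$. The second moments are bounded, so
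$$\mathbb E_0\big|\bar\Lambda_t-e^{tR_j-t^2/2}\big|=o(1),$$
uniformly in $j$ and $B$.

Let $g(x)=\min\{e^{tx-t^2/2},M\}$, where the constant $M$ is so large that truncation loses at most $0.1$ in mean at $x=R_j$. Then $\chi=(g-\mathbb Eg(W))/(tM)$ is $1$-Lipschitz, and $\mathbb E_0[F_j\chi(R_j)]\ge(0.7-o(1))/(tM)$.

*Step 3: guarantee (A).* Put $U=-\sqrt n\,\widetilde\theta_j$. By (A), $\mathbb E_0U^2\le C_0\log p$, and the bias of $U$ for $-\sqrt n\,\theta_j$ is at most $\eta=\sqrt{C_0\log p/m}$ throughout $\mathcal P(s)$.

Let $t_0=c_1\ell/\sqrt m\le c_1$, with $c_1$ so small that $9t_0^2\zeta\le c_0$. By (B.2), Fubini's theorem and Morera's theorem, the function
$$\psi(t)=\mathbb E_0[U\bar\Lambda_t]-t$$
is analytic on $|t|<3t_0$ and bounded there by $C\sqrt{\log p}$. On $[-t_0,t_0]$ it is bounded by $\eta$.

By Cauchy's estimates, the Taylor polynomial of $\psi$ of degree $k=\lceil2\log p\rceil$ is bounded by $2\eta$ on $[-t_0,t_0]$. Bernstein's inequality for polynomials gives
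$$|\psi'(0)|\le2k\eta/t_0\le C(\log p)^{3/2}/\ell=o(1).$$
Since $\psi'(0)=\mathbb E_0[Uv^{\mathrm T}X^{\mathrm T}y/\sqrt n]-1$, (B.3) implies $\mathbb E_0[UR_j]=1+o(1)$.

Clip $U$ at $\pm\log^2p$. By Hölder's and Chebyshev's inequalities, this changes the last expectation by at most
$$(\mathbb E_0U^2)^{1/2}(\mathbb E_0R_j^4)^{1/4}\,\mathbb P_0(|U|>\log^2p)^{1/4}=o(1).$$
Take $F_j$ to be the clipped variable divided by $\log^2p$, and $\chi(x)=x$. ∎

Since $1/\ell=o(1/\log^2p)$, a machine cannot be debiased if $\mathrm{Adv}\le C/\ell$ for all $f$ and $\chi$. In proving such a bound we may fix the machine's random string.

### C Proof of Theorem 4.1

Put
$$\delta=\ell^{-14},\qquad r=\lfloor d\ell^{-16}\rfloor,\qquad h=r\lfloor\delta p'/8\rfloor.$$

**Lemma C.1** (One stage). *Fix $y$ and $\Xi$ satisfying (e), and an integer $1\le K\le q$. Let a deterministic procedure with unlimited memory adaptively read at most $h$ entries of $Z$. Let it then return a set $O$ of centers and numbers $f_j\in[-1,1]$ for $j\in O$. Then*
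$$\mathbb P\Big(B\text{ is regular and }\sum_{j\in O}f_j\chi(R_j)>C\,\frac{|O|+K}{\ell}\Big)\le4e^{-K/\ell^2}.$$

*Proof.* We may assume that no entry is read twice. Call a leaf *heavy* if more than $r$ of its entries are read, and *light* otherwise. The set $\mathcal H$ of heavy leaves has size at most $\delta p'/8$. With sums over the rows $i$ read in leaf $k$, define
$$\widehat\gamma_k=\sum_iu_iG_{ik},\qquad w_k=\sum_iu_i^2\le1,\qquad \widehat R=B\widehat\gamma.$$
Every light leaf has $w_k\le r\ell/n\le\ell^{-15}$. Below we exclude four events. Each, intersected with regularity of $B$, has probability at most $e^{-K/\ell^2}$.

*Step 1: few partners become heavy.* We show that, outside the first event, all $J$ with $|J|=K$ satisfy
$$|\mathcal H\cap N(J)|\le\delta Kd/\max(1,\pi K). \tag{C.1}$$
If $\pi K\ge1$, the right side is $\delta p'$ and there is nothing to prove. Suppose $\pi K<1$ and fix $J$.

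Define another law $\mathbb Q$, under which $B$ and $G$ have the same distribution. The first $r$ queries to each leaf are answered with the term $\sum_{j\in J}\Xi_{ij}B_{jk}$ deleted. Later queries are answered truthfully.

Under $\mathbb Q$, when the procedure decides to query leaf $k$ for the $(r+1)$-th time, the variables $(A_{jk})_{j\in J}$ have not affected any answer. Hence $|\mathcal H\cap N(J)|$ is stochastically dominated by a binomial variable with mean at most $(\delta p'/8)\pi K=\delta Kd/8$. So (C.1) fails with $\mathbb Q$-probability at most $(e/8)^{\delta Kd}\le e^{-\delta Kd}$.

Given a regular $B$, the two laws of the answers differ by predictable shifts of unit-variance Gaussian variables. By (c) and (e), the squared shifts sum to at most
$$\frac{r\ell}{d}\sum_k\deg_J(k)^2\le16r\ell K\le\frac{16\,\delta Kd}{\ell}.$$
The likelihood ratio therefore has second moment at most $\exp(16\delta Kd/\ell)$. By Cauchy–Schwarz, the probability that $B$ is regular and (C.1) fails is at most $e^{-\delta Kd/4}\le e^{-K\ell^2/4}$. A union bound over at most $p^K$ sets completes this step.

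*Step 2: the observed part of $R$ is small.* Condition on a regular $B$. Each read reveals a fresh standard normal variable $G_{ik}$. Thus, for fixed $z$, the quantity $z^{\mathrm T}\widehat\gamma$ is the final value of a Gaussian martingale with predictable variation $\sum_kz_k^2w_k$. The exponential martingale gives
$$\mathbb P\Big(z^{\mathrm T}\widehat\gamma\ge x,\ \sum_kz_k^2w_k\le V\ \Big|\ B\Big)\le e^{-x^2/(2V)}. \tag{C.2}$$

Apply (C.2) with $V=1$ and $x=2\sqrt K/\ell$ to $1/2$-nets of the unit vectors supported on each set of $\lfloor K/\ell^3\rfloor$ leaves. There are at most $(5p)^{K/\ell^3}\le e^{K/\ell^2}$ net points. Outside a second event,
$$\|\widehat\gamma_{\mathcal C}\|\le4\sqrt K/\ell\quad\text{for all sets of leaves with }|\mathcal C|\le K/\ell^3. \tag{C.3}$$

Now let $v\in\{0,\pm1\}^q$ have support $J$ of size $K$. By (a), $\|B^{\mathrm T}v\|^2\le2K$. By (d) and (C.3), the crowded leaves contribute at most $6K/\ell$ to $v^{\mathrm T}\widehat R=(B^{\mathrm T}v)^{\mathrm T}\widehat\gamma$.

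Let $z$ be $B^{\mathrm T}v$ with its crowded entries set to zero. It is supported on $N(J)$. On (C.1), separating light and heavy leaves gives
$$\sum_kz_k^2w_k\le2K\ell^{-15}+\frac{\ell^{10}(1+\pi K)}{d}\cdot\frac{\delta Kd}{\max(1,\pi K)}\le3K\ell^{-4}.$$
Use (C.2) with $x=K/\ell$, and sum the resulting bound $e^{-K\ell^2/6}$ over at most $(2p)^K$ vectors $v$. Outside a third event,
$$\sum_{j\in J}|\widehat R_j|\le7K/\ell\quad\text{whenever }|J|=K. \tag{C.4}$$

*Step 3: the unobserved part keeps its variance.* Put $\tau_j=\sum_kB_{jk}^2w_k$. By Cauchy–Schwarz, (c) and (C.1), every $J$ of size $K$ satisfies
$$\sum_{j\in J}\tau_j\le2K\ell^{-15}+\frac1d\sum_{k\in\mathcal H}\deg_J(k)\le2K\ell^{-15}+4\sqrt\delta\,K\le K/\ell. \tag{C.5}$$

Condition on $B$ and on all the answers. This fixes $O$ and the $f_j$, and the unread entries of $G$ remain independent standard normal. So $R$ is Gaussian with mean $\widehat R$ and covariance at most $2I$. Its coordinate variances are $\sigma_j^2=\|b_j\|^2-\tau_j$. The conditional mean of $\chi(R_j)$ is therefore at most
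$$|\widehat R_j|+|\sigma_j-1|\le|\widehat R_j|+\tau_j+C/\ell$$
in absolute value.

Cover $O$ by $\lceil|O|/K\rceil$ sets of size $K$. By (C.4) and (C.5), the conditional mean of $\sum_{j\in O}f_j\chi(R_j)$ is at most $C(|O|+K)/\ell$. This sum is a $\sqrt{2|O|}$-Lipschitz function of the unread entries. By Gaussian concentration, it exceeds its mean by more than $2\sqrt{|O|K}/\ell$ with probability at most $e^{-K/\ell^2}$. This is the fourth event. ∎

**The time–space bound.** Let $K=\lceil\ell^2(S+3\log p)\rceil$. Cut the computation into $L=\lceil T/h\rceil$ stages of at most $h$ steps, and suppose that $L\le q/K$.

Given $y$ and $\Xi$, each pair consisting of a stage and a starting state defines a procedure as in Lemma C.1. The set $O$ consists of the centers emitted during the stage, and $f_j=f(\widetilde\theta_j)$. If a start that does not actually occur leads to a repeated index, keep its first value.

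There are at most $p2^S$ such procedures. By Lemmas A.1 and C.1, with probability $1-O(p^{-2})$ they all satisfy the bound of Lemma C.1. The actual run is a concatenation of $L$ of them, and their sets $O$ partition the centers. On this event,
$$\sum_{j\le q}F_j\chi(R_j)\le C(q+LK)/\ell\le Cq/\ell.$$
Thus $\mathrm{Adv}\le C/\ell$, contradicting Lemma B.1. Hence $L>q/K$, so $T+h>hq/K$.

We also have $T>h$. Otherwise there is a single stage with a single starting state, and the same argument applies with $K=\lceil3\ell^2\log p\rceil$. Therefore
$$T>\frac{hq}{2K}\ge\frac{c\,s^2m\,p^2}{S\,\ell^{37}},$$
which proves the first bound.

**The reading bound.** Under either guarantee, each coordinate has error less than $\beta/2$ with probability at least $0.9$, where $\beta=C\sqrt{\log p/n}$. Take $\Sigma=I$ and compare $\theta=0$ with $\theta=\beta e_j$. Under the latter,
$$y_i\sim\mathcal N(0,1+\beta^2),\qquad X_{ij}\mid y_i\sim\mathcal N\Big(\frac{\beta y_i}{1+\beta^2},\frac1{1+\beta^2}\Big),$$
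and the other columns are unchanged.

Let $n_j$ be the number of distinct entries read in column $j$. By the chain rule, the Kullback–Leibler divergence between the two laws of $y$ and the answers is at most
$$n\beta^4+\beta^2\,\mathbb E_{\theta=0}[n_j\|y\|_\infty^2].$$
By Pinsker's inequality it is at least $1.28$. Since $n\beta^4=o(1)$, summing over $j$ gives $p\le C\beta^2T\log p$. This is the second bound. ∎

### D Proof of Theorem 4.3, Part 1

Suppose $p\ge n^2$ and $Q\le d\ell^{-7}$. We show that $\mathrm{Adv}\le C/\ell$. By Lemma B.1, this forces $Q>d\ell^{-7}\ge s^2m/\log^{28}p$.

Reveal $\Xi$ to the machine, so that its queries reduce to products with $Z$ or $Z^{\mathrm T}$. Add the query $Z^{\mathrm T}u$. Let $P$ and $V$ be the projections onto the spans of the query vectors in $\mathbb R^n$ and $\mathbb R^{p'}$ respectively. Both have rank at most $Q+1$. The answers determine
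$$\Pi Z=PZ+(I-P)ZV,$$
and $\Pi$ is an orthogonal projection on matrices.

Fix a center $j$. Condition on $y$, $\Xi$ and the other rows of $B$, and subtract the contribution of those rows from $Z$. This leaves $Z'=\xi_jb^{\mathrm T}+G$, where $b=b_j$. For any vector $b$, let $\mathbb P_b$ be the resulting law of the answers.

Under $\mathbb P_0$, given the answers, $(I-\Pi)Z'$ is standard Gaussian on the range of $I-\Pi$. The likelihood ratio of $\mathbb P_b$ to $\mathbb P_0$ is therefore
$$L_b=\exp\big\{\langle\Pi(\xi_jb^{\mathrm T}),Z'\rangle-\tfrac12\|\Pi(\xi_jb^{\mathrm T})\|_F^2\big\}.$$
It follows that
$$L_bL_{b'}=L_{b+b'}\exp\big\{\|P\xi_j\|^2\,b^{\mathrm T}b'+\|(I-P)\xi_j\|^2\,b^{\mathrm T}Vb'\big\}. \tag{D.1}$$

Define the event
$$\mathcal G_b=\big\{\|P\xi_j\|^2\le d,\ \ \|\xi_j\|^2\|Vb\|^2\le\ell^{-2}\big\},$$
and let $\beta_j$ be the unconditional probability that $\mathcal G_{b_j}$ fails. Since $n\le q$, parts (a) and (e) of Lemma A.1 give
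$$\sum_j\|P\xi_j\|^2\le C(Q+1)q,\qquad \sum_j\|\xi_j\|^2\|Vb_j\|^2\le4n(Q+1).$$
Since $p\ge n^2$, we have $n\ell^2/q\le2\ell^3/d$. Hence
$$\frac1q\sum_j\beta_j\le C(Q+1)\Big(\frac1d+\frac{n\ell^2}q\Big)+O(p^{-2})\le C\ell^{-4}. \tag{D.2}$$

The variable $R^b=b^{\mathrm T}(Z'-\xi_jb^{\mathrm T})^{\mathrm T}u$ is a function of the answers and equals $R_j$ when $b=b_j$. Let $\phi$ be the positive or the negative part of $\chi$. Both have the same mean $\alpha=\mathbb E\phi(W)\le1$. Put
$$Y_\phi=\mathbb E_b\big[L_b\mathbf 1_{\mathcal G_b}\phi(R^b)\big],$$
where $b$ is drawn from its prior. From now on $\mathbb E_0$ denotes expectation under $\mathbb P_0$, averaged over the conditioning variables. Since $\mathbb E|\|b\|-1|\le d^{-1/2}$,
$$\mathbb E_0Y_\phi\ge\alpha-d^{-1/2}-C\sqrt{\beta_j}.$$

For the second moment, let $b,b'$ be independent draws whose supports share $\nu$ leaves. Then $d|b^{\mathrm T}b'|\le\nu$, and (D.1) gives
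$$\mathbb E_0Y_\phi^2\le e^{\ell^{-2}}\,\mathbb E\big[e^\nu\phi(R^b)\phi(R^{b'})\big],$$
where on the right the answers follow $\mathbb P_{b+b'}$. Under that law, $R^b=b^{\mathrm T}\gamma+(u^{\mathrm T}\xi_j)\,b^{\mathrm T}b'$, and likewise for $R^{b'}$.

On $\{\nu=0\}$, the variables $R^b$ and $R^{b'}$ are independent centered normals given $b,b'$. This event contributes at most $(\alpha+d^{-1/2})^2$ to the expectation on the right.

The count $\nu$ is binomial with mean $d^2/p'\le2\ell^{-4}$, so $\mathbb E[e^{2\nu}\mathbf 1_{\nu\ge1}]\le C\ell^{-4}$. The fourth moments of $R^b$ and $R^{b'}$ are bounded. By Cauchy–Schwarz, $\{\nu\ge1\}$ contributes at most $C\ell^{-2}$.

Combining the two moments gives
$$\mathbb E_0(Y_\phi-\alpha)^2\le C(\ell^{-2}+\sqrt{\beta_j}).$$
Since $|F_j|\le1$,
$$\mathbb E[F_j\chi(R_j)]\le\mathbb E_0[F_j(Y_{\chi_+}-Y_{\chi_-})]+C\sqrt{\beta_j}\le C(\ell^{-1}+\beta_j^{1/4}).$$
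Averaging over $j$ and using (D.2) with Jensen's inequality gives $\mathrm{Adv}\le C/\ell$. ∎

### E Proofs of the Upper Bounds

Assume (**C**2). We use the following standard Gaussian bounds, valid with probability $1-O(p^{-4})$ for the full sample and for each block of $n'$ rows used below.

- The sample covariance is within $C\sqrt{\log p/n'}$ of $\Sigma$ entrywise.
- Its principal submatrices of order at most $cn'/\log p$ have spectrum in $[1/8,8]$.
- $\|X^{\mathrm T}\epsilon\|_\infty\le C\sqrt{n\log p}$, and all data entries are $O(\sqrt{\log p})$.

If a resource cap is about to be exceeded, the machine emits zero for the remaining coordinates.

**Proof of Proposition 4.1.** We use decreasing thresholds, as in homotopy methods (Xiao and Zhang, 2013). Let $v^0=0$ and $\rho_t=(255/256)^t$. Obtain $v^{t+1}$ by soft thresholding
$$z=v^t-X^{\mathrm T}(Xv^t-y)/(8n)$$
at level $\rho_t/(256\sqrt s)$. Continue while $\rho_t\ge C_1\sqrt{s\log p/n}$, for a large constant $C_1$.

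Suppose that $\|v^t-\theta\|\le\rho_t$ and that $v^t$ has at most $256^2s$ nonzero entries outside the support of $\theta$. On every set $\mathcal U$ of size at most $3\cdot256^2s$ containing both supports,
$$\|(z-\theta)_{\mathcal U}\|\le\tfrac{63}{64}\rho_t+C\sqrt{s\log p/n}\le\tfrac{127}{128}\rho_t.$$
Hence fewer than $256^2s$ entries outside the support of $\theta$ survive thresholding, and
$$\|v^{t+1}-\theta\|\le\tfrac{127}{128}\rho_t+\tfrac1{256}\rho_t=\rho_{t+1}.$$
There are $O(\log n)$ iterations. Each takes two products, or $O(snp)$ reads if the coordinates of $z$ are computed one at a time.

With words of $C\log p$ bits, every inner product here and below is computed to within $p^{-3}$. The slack in the inequalities absorbs this error. ∎

**Statistical guarantees of Algorithm 1.** Before clipping,
$$\widetilde\theta_j-\theta_j=\omega_j^{\mathrm T}X_2^{\mathrm T}\epsilon_2/n_2+(e_j-\widehat\Sigma_2\omega_j)^{\mathrm T}(\widehat\theta-\theta).$$
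Suppose (3.1) holds. Given $X$, the first term is centered normal with variance at most $C/n$. The second is at most $C\mu s\sqrt{\log p/n}=o((mn)^{-1/2})$. This proves the inequality in (I).

Given all the designs, the average of the first terms over $m$ machines is normal with variance at most $C/(mn)$. Exceptional events, including active clipping, have total probability $O(mp^{-4})$, and the outputs are bounded. Hence $\mathbb E\|\bar\theta-\theta\|_\infty^2\le C\log p/(mn)$.

It remains to obtain (3.1), with probability $1-O(p^{-4})$, in each model.

**Proof of Theorem 4.2.** Note that $H=\mu^{-2}$. Let $X_0$ be the first $n_0=\min\{n,\lceil H^2\log p\rceil\}$ rows, with sample covariance $\widehat\Sigma_0$. Start from $\omega=0$. Whenever some $k$ has $|(\widehat\Sigma_0\omega-e_j)_k|>\mu$, move the $k$-th coordinate of $\omega$ by $\mu/8$ against the sign of this residual.

Each move lowers $\frac12\omega^{\mathrm T}\widehat\Sigma_0\omega-e_j^{\mathrm T}\omega$ by at least $\mu^2/20$. On $O(H)$-sparse vectors, this objective is at least $\|\omega\|^2/16-\|\omega\|\ge-4$. So the process stops after at most $80H$ moves, with
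$$\|\omega\|\le16,\qquad \|\omega\|_1\le10/\mu,\qquad \|\widehat\Sigma_0\omega-e_j\|_\infty\le2\mu.$$
Take $X_2=X$. If $n_0<n$, replacing $\widehat\Sigma_0$ by $\widehat\Sigma_2$ changes the residual by at most $C\mu^{-1}\sqrt{\log p/n_0}\le C\mu$. Together with the sparse eigenvalue bound, this gives (3.1).

Storing $\omega$ and $X_0\omega$ takes $O(H^3)$ bits, so $cS/H^3$ indices $j$ can be processed together. Each batch needs $O(H)$ scans of the columns of $X_0$, and each scan takes $n_0p$ reads. Step 3 of Algorithm 1 takes $O(Hn)$ reads per index. Adding the pilot gives $T\le CH^7(np+p^2/S)$. The scans cost $O(Hn_0p)$ arithmetic operations per index, which gives the operation count. ∎

**Proof of Theorem 4.3, Part 2.** Extract the first $n_0=\lceil\mu^{-2}\log^3p\rceil\le n/2$ rows $x_1,\dots,x_{n_0}$, using one product each. For each $j$ we use the game-playing method of Freund and Schapire (1999).

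Run exponential weights on the $2p$ vectors $\pm e_k$, and let $w_t$ be their weighted mean before round $t$. Put $z_t=-4w_t/\|w_t\|$, with $z_t=0$ if $w_t=0$. Use the gain vector
$$g_t=x_tx_t^{\mathrm T}z_t-e_j,$$
whose conditional mean is $\bar g_t=\Sigma z_t-e_j$. Since $\Sigma\succeq I/4$,
$$w_t^{\mathrm T}\bar g_t\le-\|w_t\|-w_t^{\mathrm T}e_j\le0.$$

With probability $1-O(p^{-4})$, all gains satisfy $\|g_t\|_\infty\le C\log p$. The regret bound for exponential weights then reads
$$\Big\|\sum_tg_t\Big\|_\infty\le\sum_tw_t^{\mathrm T}g_t+C\sqrt{n_0\log^3p}.$$
The coordinates of $g_t-\bar g_t$, and the variables $w_t^{\mathrm T}(g_t-\bar g_t)$, are martingale differences with bounded conditional sub-exponential norm. By Bernstein's inequality, replacing $g_t$ by $\bar g_t$ on both sides costs at most $C\sqrt{n_0\log p}$.

Thus $\omega_j=n_0^{-1}\sum_tz_t$ satisfies $\|\omega_j\|\le4$ and $\|\Sigma\omega_j-e_j\|_\infty\le C\mu$. Let $X_2$ be the remaining rows. They are independent of $\omega_j$, so Bernstein's inequality gives (3.1).

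Step 3 of Algorithm 1 takes two more products, shared by all $j$. The total is $n_0+O(\log n)=O(s^2m\log^5p)$. ∎
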